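\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumerate,algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newenvironment{proofof}[1]{\noindent{\bf Proof of #1: }}{\hfill\rule{2mm}{2mm}\medskip}
\newcommand{\E}{\operatorname{\mathbf E}}
\newcommand{\Prob}{\operatorname{\mathbf{Pr}}}
\newcommand{\Var}{\operatorname{\mathbf{Var}}}
\newcommand{\ind}[1]{\mathbf 1[#1]}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\FB}{\mathrm{FB}}
\newcommand{\bids}{\mathbf b}
\newcommand{\asks}{\mathbf a}
\newcommand{\vals}{\mathbf v}
\newcommand{\costs}{\mathbf c}
\newcommand{\z}{\mathbf z}
\newcommand{\dd}{\,\mathrm d}

\title{Bilateral Trade Between Groups: An Elementary Proof\\ of the Dichotomy for Deterministic Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
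\maketitle

\begin{abstract}
When two groups negotiate a single deal, every member is bound by the result, although each one privately values it differently. Xu, Zhang, and Conitzer proved a dichotomy for deterministic truthful mechanisms in this setting, where each side has $n$ members with bounded i.i.d.\ valuations and a common payment. If the buyers' mean exceeds the sellers' mean, the first-best gains-from-trade can be approached as $n$ grows. Otherwise, there are priors for which this is impossible. Their impossibility proof goes through Myerson's lemma, the central limit theorem, an exact binomial sum, and Stirling's formula. We give a short proof of the dichotomy that uses none of these. Its main step is a union bound over $2^n$ voting patterns under a truncated exponential prior, for which the achievable fraction of the first best is exponentially small. A moment estimate gives priors with equal means for which this fraction is below any prescribed positive constant, improving the earlier bound of $\sqrt3/2$. Separately, using standard limit theorems, we determine exactly which priors the impossibility applies to.
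\end{abstract}

\section{Introduction}

A sale creates value when the buyer's valuation exceeds the seller's cost. If these numbers are private, a mediator has to elicit them before deciding whether the sale should happen. The mediator would like four properties:
\begin{itemize}
\item \emph{Incentive compatibility}: Nobody profits from a false report.
\item \emph{Individual rationality}: Neither side loses by taking part.
\item \emph{Budget balance}: The sale needs no outside money.
\item \emph{Efficiency}: All available gains are realized.
\end{itemize}
With one buyer and one seller, \citet{myerson1983} showed that these properties conflict in general.

Now suppose that each party is a group. For instance, one housing cooperative may sell a parking lot to another, with the price split equally among the residents on each side. No resident can opt out. \citet{xzc2024}, henceforth XZC, introduced this model and asked whether large groups can trade almost efficiently. Their main result is a dichotomy for deterministic mechanisms. When the expected value exceeds the expected cost, all four properties hold in the limit, with individual rationality measured for each group as a whole. When it does not, incentive compatibility alone can rule out efficiency in the limit.

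Nearly all of the work lies in the negative half. XZC start from Myerson's payment formula and, through a sequence of lemmas, show that a truthful mechanism must be a vote on a price. They then take uniform values and constant costs. For this instance they estimate the first best by the central limit theorem, find the optimal voting rule, evaluate its gains by a binomial identity, and apply Stirling's formula. The two resulting estimates are $\sqrt{n/(24\pi)}$ and $\sqrt{n/(32\pi)}$. They differ by a factor of only $\sqrt3/2$, so both need accurate leading constants. Our goal is to make the gap so wide that crude estimates suffice.

\subsection{Our Results}

Throughout, we work in the model of XZC: mechanisms are deterministic, truth-telling is a dominant strategy, ties favor trade, and the valuations on each side are i.i.d.\ on $[0,1]$.

Our main contribution is a counting proof of the negative half (Theorem~\ref{thm:negative}(a)). Give the buyers truncated exponential values and fix every cost at $1/2$. Whatever the price, each voting pattern that justifies a trade has probability at most $e^n\cdot e^{-18n}$, and there are only $2^n$ patterns. On the other hand, grouping the buyers in pairs shows that the first best is $\Omega(6^n\cdot e^{-18n})$. The impossibility follows from $2e<6$.

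In this instance the expected value is strictly below the expected cost, whereas in the instance of XZC the two are equal. We cover that boundary case too, using only second and fourth moments. There, a suitable prior replaces $\sqrt3/2$ by any positive constant (Theorem~\ref{thm:negative}(b)).

To keep the argument self-contained, we also prove both of XZC's voting characterizations (Theorems~\ref{thm:ic} and~\ref{thm:sbb}) from a single lemma. We retain their idea of comparing payments with those at the two extreme profiles, but replace the payment formula by a pair of incentive inequalities. The positive half (Theorem~\ref{thm:positive}) was already easy, and we follow their mechanism and concentration argument. The complete proof of the dichotomy is Appendix~\ref{app:main}. Beyond basic probability, it uses only the inequalities of Hoeffding and H\"older.

Finally, one may ask whether the negative half holds for \emph{all} priors whose expected value is at most the expected cost. Provided the first best is positive, we show that it holds exactly when at least one prior has three or more points in its support (Theorem~\ref{thm:all}). This supplement does use limit theorems, and the proof of the dichotomy does not depend on it.

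\section{Related Work}

\paragraph{Bilateral trade.} The closest work is that of \citet{xzc2024}, to whom the model, the dichotomy, and the characterizations are due. Their proof, which builds on \citet{myerson1981}, is the only earlier one we know. For one buyer and one seller, \citet{bd2016} use exponential priors to show that fixed prices give no constant approximation of the gains-from-trade. Our first instance uses the same family of priors. Here, however, the prior stays fixed and the gap grows with the number of agents.

\paragraph{Public goods and voting.} \citet{bh2016} identify robustly coalition-proof public good mechanisms with voting mechanisms. \citet{lp2002} show that referenda with equal cost shares approximate the welfare of interim efficient mechanisms in large populations. Our negative results concern the ratio to the first-best gains, which can be small even when the loss per agent vanishes.

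\paragraph{Welfare of voting rules.} Replacing each valuation by its expectation given the vote is a standard device. It appears in XZC and in the study of optimal voting rules \citep{ak2014}. \citet{gz2017} show that majority voting loses a nonvanishing share of the surplus when neither alternative is preferred ex ante, a phenomenon also captured by Theorem~\ref{thm:all}(c). Our lower bound on the first best for equal means is the classical fourth moment method \citep[see][]{berger1997}.

\section{Preliminaries}

There are $n$ buyers with values $v_i\sim F$ and $n$ sellers with costs $c_j\sim G$, all independent. The priors are supported on $[0,1]$, do not depend on $n$, and have means $\mu_F$ and $\mu_G$. Given bids $\bids\in[0,1]^n$ and asks $\asks\in[0,1]^n$, a deterministic mechanism chooses a (measurable) allocation $x(\bids,\asks)\in\{0,1\}$, a payment $p(\bids,\asks)\in\mathbb R$ made by every buyer, and a receipt $r(\bids,\asks)\in\mathbb R$ collected by every seller. Buyer $i$ has utility $v_ix-p$, and seller $j$ has utility $r-c_jx$. As in XZC, an agent who gets equal utility from trade and no trade prefers trade.

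A mechanism is \emph{incentive compatible} (IC) if, for every valuation in $[0,1]$ and all reports of the others, a truthful report gives an agent a most preferred outcome among those she can induce. It is \emph{strongly budget balanced} (SBB) if $p=r$. An outcome is \emph{individually rational} (IR) if each side has positive total utility.

Write $S=\sum_iv_i-\sum_jc_j$ and $y^+=\max\{y,0\}$. The gains-from-trade of an IC mechanism and the first best are
\[
\ALG=\E[S\cdot x(\vals,\costs)]\qquad\text{and}\qquad \FB=\E[S^+].
\]
A sequence of mechanisms, one for each $n$, is \emph{efficient in the limit} if $\ALG/\FB\to1$.

We say that buyer $i$ \emph{accepts} a price $\tau$ if $b_i\ge\tau$, and that seller $j$ accepts it if $a_j\le\tau$. Otherwise the agent \emph{rejects} it. Her \emph{vote} on $\tau$ is $1$ if she accepts and $0$ if she rejects.

\section{Deterministic Mechanisms}
\label{sec:main}

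We first reduce IC mechanisms to votes, and then treat the two halves of the dichotomy. The four theorems in this section carry the same numbers as their counterparts in XZC.

\subsection{Incentive Compatible Mechanisms as Votes}

\begin{theorem}
\label{thm:ic}
A deterministic allocation $x$ is part of an IC mechanism if and only if the following two conditions hold.
\begin{enumerate}[\normalfont(a)]
\item For each $\asks$, $x(\cdot,\asks)$ is a monotone Boolean function of the buyers' votes on some $\tau_\asks\in[0,1]$.
\item For each $\bids$, $x(\bids,\cdot)$ is a monotone Boolean function of the sellers' votes on some $\theta_\bids\in[0,1]$.
\end{enumerate}
\end{theorem}

\begin{theorem}
\label{thm:sbb}
A deterministic allocation $x$ is part of an IC and SBB mechanism if and only if it is a monotone Boolean function of all $2n$ votes on a single price $\tau\in[0,1]$.
\end{theorem}

Both theorems come from the fact that agents who share a transfer must face the same price.

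\begin{lemma}
\label{lem:vote}
Consider a deterministic IC mechanism. Let $N$ be the set of buyers, the set of sellers, or, if the mechanism is SBB, the set of all agents. Fix the reports outside $N$. Then there is $\tau\in[0,1]$ such that for any report profiles $\z,\z'$ of $N$, if everyone who accepts $\tau$ at $\z$ also accepts it at $\z'$, then $x(\z)\le x(\z')$.
\end{lemma}

The lemma is proved in Appendix~\ref{app:vote}, and the theorems are deduced in Appendix~\ref{app:char}.

\subsection{When the Buyers' Mean is Larger: Always Trading Suffices}

In this case the mechanism need not read the reports.

\begin{algorithm}[ht]
\caption{Forced Trade \citep{xzc2024}}
\label{alg}
Set $x=\ind{\mu_F>\mu_G}$ and $p=r=x\cdot(\mu_F+\mu_G)/2$.
\end{algorithm}

\begin{theorem}
\label{thm:positive}
Algorithm~\ref{alg} is IC and SBB. If $\gamma=(\mu_F-\mu_G)/2>0$, then its outcome is IR with probability at least $1-2e^{-2\gamma^2n}$, and $\ALG/\FB\ge1-e^{-2\gamma^2n}/\gamma$.
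\end{theorem}

The proof is in Appendix~\ref{app:positive}.

\subsection{When the Buyers' Mean is Not Larger: No Constant Approximation in General}

The negative half asserts that efficiency in the limit cannot be guaranteed when $\mu_F\le\mu_G$. XZC establish it with one pair of priors for which $\ALG/\FB\le\sqrt3/2+o(1)$. Either part of the next theorem gives a stronger bound.

\begin{theorem}
\label{thm:negative}
The following statements hold, with $G$ a point mass in both.
\begin{enumerate}[\normalfont(a)]
\item There are priors with $\mu_F<\mu_G$ for which all deterministic IC mechanisms have $\ALG/\FB\le O(n(e/3)^n)$, with an absolute implied constant.
\item For every $\eta>0$, there are priors with $\mu_F=\mu_G$ for which, once $n$ is large enough, all deterministic IC mechanisms have $\ALG/\FB\le\eta$.
\end{enumerate}
\end{theorem}

Both parts start from what a single vote reveals about a value.

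\begin{lemma}
\label{lem:mean}
Let $G$ be the point mass at $c$, and let $q(t)=\Prob_{v\sim F}[v\ge t]$ satisfy $q(1)>0$. For every deterministic IC mechanism there is $\tau\in[0,1]$ such that
\[
\ALG\le\E[T^+],\qquad\text{where } T=\sum_iY_i-nc \ \text{ and }\ Y_i=\E\big[v_i\mid\ind{v_i\ge\tau}\big].
\]
A buyer who accepts $\tau$ has $Y_i=\tau+\frac1{q(\tau)}\int_\tau^1q(t)\dd t$, and one who rejects it has $0\le Y_i\le\mu_F$.
\end{lemma}

A higher price makes an acceptance more valuable but less likely. We choose $q$ so that these two effects cancel and $\tau$ drops out of the estimate. An exponential tail does this for the probability of a profitable voting pattern, and a Pareto tail does it for the variance of $Y_i$. As a result, we never have to optimize the price or evaluate a voting rule exactly. The proofs are in Appendices~\ref{app:mean} and~\ref{app:negative}.

These losses are multiplicative. As XZC observe, little is lost additively: whenever $\mu_F\le\mu_G$, we have $\FB\le\E[(S-\E S)^+]\le\sqrt{\Var S}\le\sqrt n$.

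\section{Arbitrary Priors}
\label{sec:all}

The dichotomy is now complete, and we turn to the scope of its negative half. For a prior $H$, let
\[
\delta(H)=\min_{s,t\in[0,1]}\ \E_{w\sim H}\big[\min\{(w-s)^2,(w-t)^2\}\big].
\]
The minimum exists by continuity and compactness, so it is zero exactly when $H$ is supported on at most two points. We assume $\Prob[v_1>c_1]>0$, since otherwise $\FB=0$.

\begin{theorem}
\label{thm:all}
Suppose $\mu_F\le\mu_G$ and $\Prob[v_1>c_1]>0$. Let $\delta=\max\{\delta(F),\delta(G)\}$ and $V=\Var v_1+\Var c_1$.
\begin{enumerate}[\normalfont(a)]
\item If $\delta=0$, then for every $n$ some deterministic IC mechanism has $\ALG=\FB$.
\item If $\delta>0$ and $\mu_F<\mu_G$, then all deterministic IC mechanisms have $\ALG/\FB\le e^{-\Omega(n)}$.
\item If $\delta>0$ and $\mu_F=\mu_G$, then all deterministic IC mechanisms have $\ALG/\FB\le\sqrt{1-\delta/V}+O(n^{-1/2})$.
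\end{enumerate}
The asymptotic bounds depend only on $F$ and $G$.
\end{theorem}

The proof is in Appendix~\ref{app:all}. Part (a) makes no claim about IR or budget balance. For the instance of XZC, where $F$ is uniform and $G$ is the point mass at $1/2$, we have $V=1/12$ and $\delta=\min_{u\in[0,1]}(u^3+(1-u)^3)/12=1/48$. Part (c) thus recovers their constant $\sqrt3/2$.

\section{Discussions}

A common payment limits each agent to one vote, and for suitable priors a count of the voting patterns already shows that votes miss almost all of the gains. By linearity, our upper bounds also hold for lotteries over deterministic IC mechanisms. XZC prove separate results about smooth randomized mechanisms that are truthful in expectation, which we have not revisited. It would be interesting to find an equally short argument for such mechanisms that needs no smoothness.

\begin{thebibliography}{12}

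\bibitem[Azrieli and Kim(2014)]{ak2014}
Azrieli, Y.; and Kim, S. 2014. Pareto efficiency and weighted majority rules. \emph{International Economic Review}, 55(4): 1067--1088.

\bibitem[Berger(1997)]{berger1997}
Berger, B. 1997. The fourth moment method. \emph{SIAM Journal on Computing}, 26(4): 1188--1207.

\bibitem[Bierbrauer and Hellwig(2016)]{bh2016}
Bierbrauer, F.~J.; and Hellwig, M.~F. 2016. Robustly coalition-proof incentive mechanisms for public good provision are voting mechanisms and vice versa. \emph{Review of Economic Studies}, 83(4): 1440--1464.

\bibitem[Blumrosen and Dobzinski(2016)]{bd2016}
Blumrosen, L.; and Dobzinski, S. 2016. (Almost) efficient mechanisms for bilateral trading. arXiv:1604.04876, Appendix B.

\bibitem[Chernoff(1952)]{chernoff1952}
Chernoff, H. 1952. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. \emph{Annals of Mathematical Statistics}, 23(4): 493--507.

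\bibitem[Goeree and Zhang(2017)]{gz2017}
Goeree, J.~K.; and Zhang, J. 2017. One man, one bid. \emph{Games and Economic Behavior}, 101: 151--171.

\bibitem[Goldstein(2010)]{goldstein2010}
Goldstein, L. 2010. Bounds on the constant in the mean central limit theorem. \emph{Annals of Probability}, 38(4): 1672--1689.

\bibitem[Hoeffding(1963)]{hoeffding1963}
Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58(301): 13--30.

\bibitem[Ledyard and Palfrey(2002)]{lp2002}
Ledyard, J.~O.; and Palfrey, T.~R. 2002. The approximation of efficient public good mechanisms by simple voting schemes. \emph{Journal of Public Economics}, 83(2): 153--171.

\bibitem[Myerson(1981)]{myerson1981}
Myerson, R.~B. 1981. Optimal auction design. \emph{Mathematics of Operations Research}, 6(1): 58--73.

\bibitem[Myerson and Satterthwaite(1983)]{myerson1983}
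Myerson, R.~B.; and Satterthwaite, M.~A. 1983. Efficient mechanisms for bilateral trading. \emph{Journal of Economic Theory}, 29(2): 265--281.

\bibitem[Xu, Zhang, and Conitzer(2024)]{xzc2024}
Xu, Y.~E.; Zhang, H.; and Conitzer, V. 2024. Non-excludable bilateral trade between groups. In \emph{Proceedings of the AAAI Conference on Artificial Intelligence}. arXiv:2312.11800.

\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:main}}
\label{app:main}

\subsection{Proof of Lemma~\ref{lem:vote}}
\label{app:vote}

\begin{proofof}{Lemma~\ref{lem:vote}}
Let $\pi$ be the transfer shared by $N$, namely $p$, $r$, or $p=r$. A \emph{step} changes one report in $N$, raising a bid from $s$ to $t$ or lowering an ask from $t$ to $s$, where $s<t$. In both cases, the IC constraints of the valuations $s$ and $t$ say that the changes in $x$ and $\pi$ satisfy
\[
s\,\Delta x\le\Delta\pi\le t\,\Delta x.
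\]
So either $\Delta x=\Delta\pi=0$, or $\Delta x=1$ and $s\le\Delta\pi\le t$. Call a step of the second kind \emph{pivotal}. The old report in a pivotal step cannot equal $\Delta\pi$, since an agent with that valuation would break the tie by misreporting to obtain trade. Hence the agent switches from rejecting the price $\Delta\pi$ to accepting it.

Every step lies on a chain of steps from $\z^-$ (bids $0$, asks $1$ within $N$) to $\z^+$ (bids $1$, asks $0$). Such a chain has at most one pivotal step, and its other steps leave $\pi$ unchanged. Thus all pivotal steps have the same price $\tau=\pi(\z^+)-\pi(\z^-)$, which lies in $[0,1]$. If there is no pivotal step, then $\tau=0$.

Now change $\z$ into $\z'$ one report at a time. The allocation can fall only when a pivotal step is undone, which takes an agent from accepting $\tau$ to rejecting it. By assumption, this never happens.
\end{proofof}

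\subsection{Proof of Theorems~\ref{thm:ic} and~\ref{thm:sbb}}
\label{app:char}

\begin{proofof}{Theorems~\ref{thm:ic} and~\ref{thm:sbb}}
For necessity, apply Lemma~\ref{lem:vote} to the relevant set $N$. For $\mathbf e\in\{0,1\}^N$, let $f(\mathbf e)=1$ exactly when some profile with $x=1$ has a vote vector coordinatewise at most $\mathbf e$. Then $f$ is monotone, and by the lemma $x$ equals $f$ of the votes.

For sufficiency, set $p=\tau_\asks x$ and $r=\theta_\bids x$, taking $\tau_\asks=\theta_\bids=\tau$ for Theorem~\ref{thm:sbb}. No agent can affect her own price, and she prefers trade exactly when her truthful vote is $1$. By monotonicity, that vote is optimal.
\end{proofof}

\subsection{Proof of Theorem~\ref{thm:positive}}
\label{app:positive}

\begin{proofof}{Theorem~\ref{thm:positive}}
The mechanism ignores the reports and has $p=r$, so it is IC and SBB. By \citet{hoeffding1963}, an average of $n$ independent $[0,1]$-valued variables deviates from its mean by at least $\gamma$ in a given direction with probability at most $e^{-2\gamma^2n}$. So, except with probability at most $2e^{-2\gamma^2n}$,
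\[
\frac1n\sum_iv_i>\frac{\mu_F+\mu_G}2>\frac1n\sum_jc_j.
\]
On this event the outcome is IR and $S>0$. Since always $S\ge-n$, we get $\FB-\ALG=\E[(-S)^+]\le2ne^{-2\gamma^2n}$. Divide by $\FB\ge\ALG=2\gamma n$.
\end{proofof}

\subsection{Proof of Lemma~\ref{lem:mean}}
\label{app:mean}

\begin{proofof}{Lemma~\ref{lem:mean}}
The asks are constant, so by Lemma~\ref{lem:vote} the buyers' votes on some $\tau$ determine $x$. By independence, $T$ is the expectation of $S$ given these votes. Hence $\ALG=\E[Tx]\le\E[T^+]$. The last sentence follows from $\E[(v_i-\tau)^+]=\int_\tau^1q(t)\dd t$ and $\E[v_i\mid v_i<\tau]\le\mu_F$.
\end{proofof}

\subsection{Proof of Theorem~\ref{thm:negative}}
\label{app:negative}

\begin{proofof}{Theorem~\ref{thm:negative}(a)}
Let $c=1/2$ and $q(t)=e^{-36t}$ on $[0,1]$. That is, $F$ has density $36e^{-36t}$ on $[0,1)$ and an atom of mass $e^{-36}$ at $1$. Note that $\mu_F\le1/36<c$.

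In Lemma~\ref{lem:mean}, accepting buyers have $Y_i\le\tau+1/36$ and rejecting buyers have $Y_i\le1/36$. A voting pattern with $k$ acceptances therefore has $T\le k\tau-17n/36$, and it occurs with probability at most $e^{-36k\tau}$. So each pattern with $T>0$ has probability at most $e^{-17n}$. There are $2^n$ patterns and $T\le n$, which gives
\[
\ALG\le n\,2^ne^{-17n}.
\]

For the first best, set aside one or two buyers and group the rest in pairs. A pair has total value at least $1$ with probability at least
\[
\int_0^136e^{-36t}\,q(1-t)\dd t=36e^{-36}.
\]
If this happens for every pair and the buyers set aside have value $1$, then $S\ge1/2$. There are at most $n/2$ pairs, so
\[
\FB\ge\tfrac12e^{-72}\,(36e^{-36})^{n/2}=\tfrac12e^{-72}\,6^ne^{-18n}.
\]
Dividing, $\ALG/\FB\le2e^{72}\,n\,(e/3)^n$.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:negative}(b)}
For small $\varepsilon>0$, let $q(t)=1$ on $[0,\varepsilon]$ and $q(t)=\varepsilon^2/t^2$ on $[\varepsilon,1]$. Let $c=\mu_F=\int_0^1q(t)\dd t\le2\varepsilon$. The variance of $F$ is
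\[
\sigma^2=\int_0^12t\,q(t)\dd t-\mu_F^2\ge\varepsilon^2\big(2\ln(1/\varepsilon)-3\big),
\]
so we can fix $\varepsilon$ with $4\varepsilon/\sigma\le\eta$.

Apply Lemma~\ref{lem:mean}. If $\tau<\varepsilon$, then $Y_i$ is constant. Otherwise, accepting buyers have $Y_i\le2\tau$, so $\E Y_i^2\le q(\tau)(2\tau)^2+\mu_F^2=4\varepsilon^2+\mu_F^2$. In both cases $\Var Y_i\le4\varepsilon^2$. Since $\E T=0$,
\[
\ALG\le\tfrac12\E|T|\le\tfrac12\sqrt{\Var T}\le\varepsilon\sqrt n.
\]

Let $n\ge1/\sigma^2$. We have $\E S=0$ and $\E S^2=n\sigma^2$. As $|v_i-c|\le1$, also $\E S^4\le n\sigma^2+3n^2\sigma^4\le4n^2\sigma^4$. H\"older's inequality $(\E S^2)^3\le(\E|S|)^2\,\E S^4$ now yields $\FB=\frac12\E|S|\ge\sigma\sqrt n/4$. Hence $\ALG/\FB\le4\varepsilon/\sigma\le\eta$.
\end{proofof}

\section{Proofs for Section~\ref{sec:all}}
\label{app:all}

We use two published results. Let $W_1,W_2,\dots$ be i.i.d.\ in $[-1,1]$, and let $Z$ be a standard normal variable.
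\begin{enumerate}[(i)]
\item \citep{chernoff1952} If $\E W_1<0$ and $\Prob[W_1>0]>0$, then $\E e^{\lambda W_1}$ attains its minimum $M$ at some $\lambda>0$, and $\Prob[\sum_{i\le n}W_i\ge0]=M^ne^{-o(n)}$.
\item \citep[Theorem 1.1 and equation (10)]{goldstein2010} If $\E W_1=0$ and $\Var W_1=s^2>0$, then every $1$-Lipschitz function $\phi$ satisfies
\[
\Big|\E\phi\Big(\sum_{i\le n}W_i\Big)-\E\phi(s\sqrt nZ)\Big|\le\frac{\E|W_1|^3}{s^2}\le1.
\]
The bound of $1$ is trivial when $s=0$.
\end{enumerate}

\begin{proofof}{Theorem~\ref{thm:all}}
For (a), let the buyers vote on the largest point in the support of $F$, and the sellers on the smallest point in the support of $G$. Assign that point to each accepting agent, and the opposite endpoint of her support to each rejecting agent. Trade when the assigned values sum to at least the assigned costs. This rule is monotone in the votes, so Theorem~\ref{thm:ic} implements it. The assigned valuations are almost surely the true ones, so $\ALG=\FB$.

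For (b) and (c), the substitution $(\vals,\costs)\mapsto(\mathbf 1-\costs,\mathbf 1-\vals)$ swaps the two sides while preserving $S$, $\delta$, $V$, our hypotheses, and the conditions of Theorem~\ref{thm:ic}. So assume $\delta=\delta(F)$. Fix $\costs$, write $C=\sum_jc_j$, and let $Y_i=\E[v_i\mid\ind{v_i\ge\tau_\costs}]$. Conditioning on the buyers' votes, and using that $Y_i$ takes at most two values, we get
\begin{equation}
\label{eq:general}
\E_\vals[Sx]\le\E_\vals\Big[\Big(\sum_iY_i-C\Big)^+\Big]\qquad\text{and}\qquad\E_\vals[(v_i-Y_i)^2]\ge\delta.
\end{equation}

For (b), take $\lambda$ and $M$ from (i) with $W_i=v_i-c_i$. Taylor's theorem on $[0,1]$ gives
\[
e^{\lambda v_i}\ge e^{\lambda Y_i}+\lambda e^{\lambda Y_i}(v_i-Y_i)+\tfrac12\lambda^2(v_i-Y_i)^2.
\]
The middle term on the right has mean zero. Thus $\E_\vals e^{\lambda Y_i}\le\rho\,\E e^{\lambda v_1}$, where $\rho=1-\lambda^2\delta/(2\E e^{\lambda v_1})<1$ depends only on the priors. Apply $y^+\le e^{\lambda y}/\lambda$ in \eqref{eq:general} and average over $\costs$ to obtain $\ALG\le(\rho M)^n/\lambda$. On the other hand, by (i),
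\[
\FB\ge\E[W_n^+]\cdot\Prob\Big[\sum_{i<n}W_i\ge0\Big]=M^ne^{-o(n)}.
\]
This proves (b).

For (c), let $\mu$ be the common mean. By \eqref{eq:general}, $\Var Y_i=\Var v_1-\E_\vals[(v_i-Y_i)^2]\le\Var v_1-\delta$. For any $w$, the function $s\mapsto\E[(sZ+w)^+]$ is even and convex, hence nondecreasing for $s\ge0$. Applying (ii) to $Y_i-\mu$ therefore gives
\[
\E_\vals[Sx]\le\phi(n\mu-C)+1,\qquad\text{where }\phi(w)=\E\Big[\big(\sqrt{n(\Var v_1-\delta)}\,Z+w\big)^+\Big].
\]
The function $\phi$ is $1$-Lipschitz and does not depend on $\costs$. Averaging over $\costs$ and applying (ii) to $\mu-c_j$, we get $\ALG\le\sqrt{n(V-\delta)/(2\pi)}+2$. Finally, (ii) applied to $v_i-c_i$ gives $\FB\ge\sqrt{nV/(2\pi)}-1$, and (c) follows.
\end{proofof}

\end{document}
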